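\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bstar}{\beta^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
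\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the prediction bound for\\
sufficient principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Motivation:}
Sufficient principal component regression (SuffPCR), due to Ding, Zentner and
McDonald, regresses a response on $d$ thresholded sparse principal components.
Their main theorem bounds its prediction error by
$\mathcal{O}_P((s^2+d)\log(p)/n)$ when $s$ of the $p$ features carry the signal.
The original argument draws on the theories of sparse subspace estimation and
random design regression, and links them by an inequality that can fail.
\vspace{6pt}

\noindent\textbf{Results:}
We give an elementary proof with explicit constants. Whenever the sample
covariance is entrywise close to its mean, the space searched by SuffPCR
contains a vector that is near the true coefficient and uses only relevant
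features. Pythagoras' theorem then gives the rate. Apart from textbook facts,
the only result we quote is a tail bound for the $\chi^2$ distribution.
\end{abstract}

\section{Introduction}

Gene expression studies typically measure thousands of transcripts on a few
hundred patients. A useful predictor in this setting should involve few genes,
and it should take advantage of the correlation among them. Ding, Zentner and
McDonald \cite{DZM} designed SuffPCR for this purpose. It estimates a sparse
principal subspace by convex optimization, discards the genes with small
loadings, and runs least squares on the resulting components. Their Theorem~1
says that the procedure predicts accurately in a sparse factor model. This note
proves that theorem from first principles.

\subsection{Recent related work}

The only earlier proof we know is the one in \cite{DZM}. It compares SuffPCR
with an oracle that regresses on the population components. To do so it uses a
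lemma on Moore--Penrose inverses, the error bound of Vu, Cho, Lei and Rohe
\cite{VCLR} for Fantope projection and selection (FPS), and the random design
analysis of Hsu, Kakade and Zhang \cite{HKZ}. Section~\ref{sec:method}
describes two gaps in that argument.

Several ideas used below are borrowed. The first step of our lemma is the
curvature argument of \cite{VCLR} (see also the recent account in
\cite[Appendix~B]{KSTZ}). For a spiked covariance it takes a few lines, which we
write out. That FPS avoids irrelevant features was proved by Amini and
Wainwright \cite{AW} for one component and by Lei and Vu \cite{LV} for
subspaces. Both papers allow more general covariances and construct a
primal--dual witness. We instead average over a sign change. Vu \cite{Vu}
used this symmetry to explain the block structure of FPS solutions, extending
the exact thresholding rule for the graphical lasso \cite{MH,WFS}. Finally,
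separating bias from variance conditionally on the design is standard for
principal component regression; see, for instance, Wahl \cite{Wahl}.

\subsection{Contributions}

We reduce the theorem to finding a single sparse vector in the estimated
subspace. This has three benefits.
\begin{enumerate}
\item The proof needs no oracle estimator, generalized inverse, random design
  theorem or dual certificate, and it quotes no result on sparse PCA.
\item The design enters through one event, an entrywise bound on the sample
  covariance.
\item The thresholding step is accounted for over the whole range of thresholds
  allowed in \cite{DZM}, and the bound is nonasymptotic.
\end{enumerate}
Section~\ref{sec:method} recalls the estimator and explains the approach,
Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:disc}
comments on its scope. The complete proof is in Appendix~\ref{sec:proofs}.

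\paragraph{Notation.}
The design $\X\in\mathbb{R}^{n\times p}$ has rows $X_i^\T$, the response is
$Y\in\mathbb{R}^n$, and $\bS=\X^\T\X/n$. For matrices,
$\ip{\mathbf{A}}{\bH}=\tr(\mathbf{A}^\T\bH)$,
$\norm{\bH}_F^2=\ip{\bH}{\bH}$, $\norm{\bH}_{1,1}=\sum_{j,k}|\bH_{jk}|$ and
$\norm{\bH}_{\max}=\max_{j,k}|\bH_{jk}|$. The column space of $\bH$ is
$\col(\bH)$, and $e_j$ is the $j$th coordinate vector. The Fantope
$\mathcal{F}^d$ is the convex set of symmetric $p\times p$ matrices with
eigenvalues in $[0,1]$ and trace $d$.

\section{Motivation and methodology}
\label{sec:method}

\subsection{Sufficient principal component regression}

Algorithm~\ref{alg} defines the estimator. As in the theory of \cite{DZM}, the
convex program is solved exactly and the tuning parameters are prescribed. Ties
in lines 2 and 3 may be broken by any measurable rule that depends only on $\X$,
and any minimizer may be used in line 5.

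\begin{algorithm}[h]
\caption{SuffPCR \cite{DZM}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\X$, $Y$, dimension $d$, penalty $\lambda$, cutoff
  $\theta\ge0$.
\STATE Let $\B$ maximize $\ip{\bS}{\bH}-\lambda\norm{\bH}_{1,1}$ over
  $\bH\in\mathcal{F}^d$.
\STATE Let the columns of $\widetilde{\V}_d$ be $d$ leading orthonormal
  eigenvectors of $\B$.
\STATE Put $\widehat{\V}_d=\D\widetilde{\V}_d$, where the diagonal $0$--$1$
  matrix $\D$ deletes the rows of $\ell_2$ norm less than $\theta$.
\STATE Choose
  $\widehat\gamma\in\argmin_\gamma\norm{Y-\X\widehat{\V}_d\gamma}_2^2$.
\STATE \textbf{Return:} $\widehat\beta=\widehat{\V}_d\widehat\gamma$.
\end{algorithmic}
\end{algorithm}

The algorithm printed in \cite{DZM} compares each row norm with a threshold $t$,
so that $\theta=t$. Its rule for selecting $t$ works with squared row norms,
which suggests $\theta=\sqrt t$. We cover both readings.

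\subsection{Prediction with an estimated subspace}

Let $\V_d$ hold the leading population eigenvectors. The proof in \cite{DZM}
asserts that the projectors onto $\col(\X\V_d)$ and $\col(\X\widehat{\V}_d)$ are
at least as close, in Frobenius norm, as those onto $\col(\V_d)$ and
$\col(\widehat{\V}_d)$. But multiplication by $\X$ can enlarge angles. For
$\X=\mathrm{diag}(1,2)$ and the lines spanned by $(1,0)^\T$ and $(1,1)^\T$, the
squared distance between the projectors rises from $1$ to $8/5$. That proof also
applies the FPS error bound to $\widehat{\V}_d\widehat{\V}_d^\T$, which after
thresholding need not solve the FPS problem.

The first point matters when $p\gg n$. The largest eigenvalue of $\bS$ is then
of order $p/n$, so a short vector $u$ can have large prediction error
$u^\T\bS u$. This cannot happen if $u$ is also sparse. Moreover, least squares
predicts as well as any vector in $\col(\widehat{\V}_d)$, up to a noise term of
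order $d/n$. So we need only one $b\in\col(\widehat{\V}_d)$ whose difference from
the true coefficient $\bstar$ is both short and sparse. The natural candidate is
$b=\D\widetilde{\V}_d\widetilde{\V}_d^\T\bstar$.

\section{Theoretical guarantees}
\label{sec:theory}

We work in the sparse factor model of \cite{DZM} and keep the numbering of its
assumptions.
\begin{itemize}
\item[A1.] $Y=\X\bstar+\epsilon$, where
  $\epsilon\sim\mathrm{N}_n(0,\sigma_y^2\I)$ is independent of $\X$, and
  $\bstar\in\col(\V_d)$.
\item[A2.] The $X_i$ are independent $\mathrm{N}_p(0,\bSig)$ vectors.
\item[A3.] $\bSig$ has orthonormal eigenvectors $v_1,\dots,v_p$ with eigenvalues
  $l_1,\dots,l_p$. Write $\V_d=[v_1\cdots v_d]$ and $\bPi=\V_d\V_d^\T$.
\item[A4.] $l_i=\lambda_i^2+\sigma_x^2$ for $i\le d$ and $l_i=\sigma_x^2$ for
  $i>d$, where $\lambda_1\ge\dots\ge\lambda_d>0$ and $\sigma_x>0$.
\item[A5.] The set $J=\{j:\bPi_{jj}>0\}$ has at most $s$ elements, and
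  $m:=\min_{j\in J}\bPi_{jj}>2\tau$.
\item[A6.] $n,p\to\infty$, and eventually $n>(s^2+d)\log(p)$.
\end{itemize}
The list includes some conditions that \cite{DZM} imposes through the factor
model of its Section~3.1. There $\bstar$ is $\V_d$ times a $d$-vector, and joint
normality makes the regression error independent of $\X$. The condition
$\lambda_d>0$ says that all $d$ factors are present. Without it $\bSig$ would not
determine $\bPi$, and the eigengap required by the bound that \cite{DZM} quotes
from \cite{VCLR} would vanish. The further condition $\lambda_1>\lambda_d$ of
\cite{DZM} is not needed.

\begin{theorem}[{\cite[Theorem 1]{DZM}}, with explicit constants]\label{thm}
Assume A1--A6. Run SuffPCR with $\lambda=c\lambda_1\sqrt{\log(p)/n}$ for a
constant $c\ge10\,l_1/\lambda_1$, and with $\theta\in\{t,\sqrt t\}$ for some
$0\le t<2\tau$. Then
\begin{equation}\label{eq:rate}
\frac1n\norm{\X(\widehat\beta-\bstar)}_2^2
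=\mathcal{O}_P\left(\frac{(s^2+d)\log(p)}{n}\right).
\end{equation}
More precisely, let $\rho=\theta/\sqrt m<1$. Whenever $n>(s^2+d)\log(p)$, with
probability at least $1-2/p$,
\begin{equation}\label{eq:finite}
\mathbb{E}\left[\frac1n\norm{\X(\widehat\beta-\bstar)}_2^2\,\middle|\,\X\right]
\le\frac{64c^2\lambda_1^2(l_1+c\lambda_1)\norm{\bstar}_2^2}
{\lambda_d^4(1-\rho)^2}\cdot\frac{s^2\log(p)}{n}+\frac{\sigma_y^2d}{n}.
\end{equation}
\end{theorem}

In \eqref{eq:rate}, the symbol $\mathcal{O}_P$ absorbs the constants
$c,\lambda_1,\lambda_d,\sigma_x,\sigma_y,\norm{\bstar}_2,\tau$ and $t$. The last
two matter only through $\rho$. Since $t<2\tau<m\le1$, we have
\begin{equation}\label{eq:rho}
\rho<\sqrt{2\tau}<1\quad\text{if }\theta=t,
\qquad\qquad
\rho\le\sqrt{t/(2\tau)}<1\quad\text{if }\theta=\sqrt t .
\end{equation}
Inequality \eqref{eq:finite} hides nothing, so it applies equally when $s$ and
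$d$ grow and $\tau$ shrinks. For the algorithm as printed in \cite{DZM}, it then
gives \eqref{eq:rate} with one constant for all $t<2\tau$.

\section{Discussion}
\label{sec:disc}

The prediction guarantee for SuffPCR rests on a deterministic statement: once
the penalty exceeds $\norm{\bS-\bSig}_{\max}$, the estimated subspace contains a
good sparse approximation to $\bstar$. Normality of the design is used only to
bound this entrywise error, and of the noise we use only
$\mathbb{E}[\epsilon\epsilon^\T\mid\X]=\sigma_y^2\I$. The sign change does rely
on a feature of the factor model, namely that each irrelevant feature is
uncorrelated with all the others. For support recovery under more general
covariances, see \cite{LV}.

\appendix
\section{Proofs}
\label{sec:proofs}

By A3--A5, $\bSig=\sum_{i\le d}\lambda_i^2v_iv_i^\T+\sigma_x^2\I$, and
$v_1,\dots,v_d$ are supported on $J$. Hence $\bPi$ is supported on $J\times J$,
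the vector $\bstar=\bPi\bstar$ is supported on $J$, and $\bSig_{jk}=0$ whenever
$j\notin J$ and $k\ne j$. We begin with the deterministic part of the argument.

\begin{lemma}\label{lem}
Suppose that $\norm{\bS-\bSig}_{\max}<\lambda$, and put
$\delta=8s\lambda/\lambda_d^2$. Then some $b\in\col(\widehat{\V}_d)$ is supported
on $J$ and satisfies
\[
\norm{b-\bstar}_2\le\frac{\delta}{1-\rho}\,\norm{\bstar}_2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
If $\delta\ge1$, take $b=0$. Otherwise let
$\bP=\widetilde{\V}_d\widetilde{\V}_d^\T$ and take
$b=\D\bP\bstar\in\col(\widehat{\V}_d)$.

\medskip\noindent\emph{Step 1: $\B$ is close to $\bPi$ and to $\bP$.}
Let $\bDel=\B-\bPi$. Since $\norm{\B}_F^2\le\tr\B=d$, we have
$\norm{\bDel}_F^2\le2\sum_{i\le d}(1-v_i^\T\B v_i)$, and each summand is
nonnegative. Using $\tr\bDel=0$, and then comparing the objective at $\B$ with
its value at $\bPi$,
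\begin{align*}
\frac{\lambda_d^2}{2}\norm{\bDel}_F^2
\le\sum_{i\le d}\lambda_i^2(1-v_i^\T\B v_i)
=-\ip{\bSig}{\bDel}
&=\ip{\bS-\bSig}{\bDel}-\ip{\bS}{\bDel}\\
&\le\lambda\sum_{j,k}\bigl(|\bDel_{jk}|+|\bPi_{jk}|-|\B_{jk}|\bigr).
\end{align*}
The last summand is zero outside $J\times J$ and at most $2|\bDel_{jk}|$ inside.
By Cauchy--Schwarz the right side is at most $2\lambda s\norm{\bDel}_F$, so
$\norm{\bDel}_F\le\delta/2$. Among rank-$d$ orthogonal projectors, $\bP$
maximizes $\ip{\B}{\cdot\,}$ (the variational property of PCA) and is therefore
nearest to $\B$. Thus
\begin{equation}\label{eq:close}
\norm{\B-\bP}_F\le\norm{\B-\bPi}_F\le\delta/2 .
\end{equation}

\medskip\noindent\emph{Step 2: $b$ is supported on $J$.}
Fix $j\notin J$ and let $\bR=\I-2e_je_j^\T$ change the sign of coordinate $j$.
The average $(\B+\bR\B\bR)/2$ lies in $\mathcal{F}^d$, and it is $\B$ with the
off-diagonal entries of row and column $j$ erased. Its objective value minus
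that of $\B$ is
\[
2\sum_{k\ne j}\bigl(\lambda|\B_{jk}|-\bS_{jk}\B_{jk}\bigr).
\]
Here $|\bS_{jk}|<\lambda$, because $\bSig_{jk}=0$. Optimality of $\B$ therefore
forces $\B_{jk}=0$ for all $k\ne j$. Now suppose that a column $w$ of
$\widetilde{\V}_d$, with $\B w=\mu w$, has $w_j\ne0$. The $j$th coordinate of
this equation gives $\mu=\B_{jj}$, and so by \eqref{eq:close}
\[
1=(1-\mu)+\B_{jj}=w^\T(\bP-\B)w+(\B-\bPi)_{jj}\le\delta<1,
\]
a contradiction. Hence row $j$ of $\widetilde{\V}_d$ is zero, and $b_j=0$.

\medskip\noindent\emph{Step 3: $b$ is close to $\bstar$.}
For every $j$,
\[
(1-\rho)\,\norm{e_j^\T(\bPi-\D\bP)}_2\le\norm{e_j^\T(\bPi-\bP)}_2 .
\]
This is clear if row $j$ is kept. If it is deleted, the left side is
$(1-\rho)\norm{e_j^\T\bPi}_2$, which vanishes for $j\notin J$. For a deleted
$j\in J$, apply the triangle inequality together with
\[
\norm{e_j^\T\bP}_2=\norm{e_j^\T\widetilde{\V}_d}_2<\theta
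\le\rho\sqrt{\bPi_{jj}}=\rho\,\norm{e_j^\T\bPi}_2 .
\]
Squaring, summing over $j$ and using \eqref{eq:close} gives
$(1-\rho)\norm{\bPi-\D\bP}_F\le\norm{\bPi-\bP}_F\le\delta$. Since
$\bstar-b=(\bPi-\D\bP)\bstar$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $r=\sqrt{\log(p)/n}$, so that $r\le sr<1$. We first check the hypothesis of
the lemma. If $Z\sim\chi_n^2$ and $x>0$, then
$\mathbb{P}(|Z-n|\ge2\sqrt{nx}+2x)\le2e^{-x}$ \cite[Lemma~1]{LM}. For fixed
$a\ne0$, apply this to $Z=n\,a^\T\bS a/a^\T\bSig a$ with $x=3\log(p)$. As
$2\sqrt3\,r+6r^2<10r$,
\[
|a^\T(\bS-\bSig)a|<10\,r\,a^\T\bSig a
\]
with probability at least $1-2p^{-3}$. So with probability at least $1-2/p$ this
holds for all $p^2$ nonzero vectors $a=e_j\pm e_k$ with $j\le k$. Subtracting
the quadratic forms at $e_j+e_k$ and $e_j-e_k$ then gives
\[
4|\bS_{jk}-\bSig_{jk}|<20\,r\,(\bSig_{jj}+\bSig_{kk})\le40\,r\,l_1\le4\lambda .
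\]

Fix $\X$ in this event, take $b$ from Lemma~\ref{lem}, and put $u=b-\bstar$.
Since $u$ has at most $s$ nonzero entries,
\begin{equation}\label{eq:bias}
\frac1n\norm{\X u}_2^2=u^\T\bS u\le u^\T\bSig u+\lambda\norm{u}_1^2
\le(l_1+s\lambda)\norm{u}_2^2
\le(l_1+c\lambda_1)\frac{\delta^2\norm{\bstar}_2^2}{(1-\rho)^2}.
\end{equation}
Let $\Q$ be the orthogonal projector onto $\col(\X\widehat{\V}_d)$. Then
$\X\widehat\beta=\Q Y$ and $\Q\X b=\X b$, so
$\X(\widehat\beta-\bstar)=(\I-\Q)\X u+\Q\epsilon$. By Pythagoras' theorem,
\[
\norm{\X(\widehat\beta-\bstar)}_2^2\le\norm{\X u}_2^2+\norm{\Q\epsilon}_2^2 .
\]
The projector $\Q$ depends only on $\X$ and has rank at most $d$, whence
$\mathbb{E}[\norm{\Q\epsilon}_2^2\mid\X]\le\sigma_y^2d$. With \eqref{eq:bias}
and $\delta=8c\lambda_1sr/\lambda_d^2$, this proves \eqref{eq:finite}.

By Markov's inequality, the prediction error exceeds $M$ times the right side of
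\eqref{eq:finite} with probability at most $2/p+1/M$. In view of A6 and
\eqref{eq:rho}, this proves \eqref{eq:rate}.
\end{proof}

\end{document}
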